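# The exact deterministic complexity of strongly monotone inclusions under a Fitzpatrick growth condition, and the limit of forward-backward penalty schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the inclusion $0\in A(x)+N_{\mathbf{zer}(B)}(x)$ can be solved when $A$ is maximally and strongly monotone and the cocoercive operator $B$ is known only through its values. We assume that $B$ is the Yosida approximation of an operator whose Fitzpatrick function is controlled by a $C^1$ growth function $\psi$, where $\sqrt\psi$ is convex and, after normalization, $\psi'(1)\le 1/2$. In an infinite-dimensional Hilbert space, the least worst-case squared error of a deterministic method after $N$ evaluations of $B$ is exactly the $N$-th term $V_N$ of an explicit scalar recursion. For example, $V_N=1/(1+4\mu N)$ if $\psi(s)=\mu s^2$. One operator, suitably rotated, is extremal for every $N$, and one Peaceman–Rachford iteration is optimal for every $N$. For $\psi(s)=\mu s^r$ with $r\ge2$, the forward-backward penalty method of Artsawang and Ungchittrakool, under their parameter conditions, needs asymptotically at least twice the optimal number of evaluations in the worst case. For best approximation problems, an extrapolation parameter tending to $1$ removes this factor.

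*Mathematics Subject Classification.* 47H05, 65K05, 90C25, 90C60.

*Key words and phrases.* forward-backward penalty method, monotone inclusion, Fitzpatrick function, lower complexity bound.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. Minimizing a convex function over the minimizers of a smooth convex function leads to the following more general problem.

**Problem (MIP).** Given a maximally monotone operator $A:\mathcal H\rightrightarrows\mathcal H$ and an $\omega$-cocoercive operator $B:\mathcal H\to\mathcal H$, find $x\in\mathcal H$ such that
$$0\in A(x)+N_C(x),\qquad C:=\mathbf{zer}(B).\tag{1.1}$$

Penalty methods [2, 3, 4, 8] avoid projecting onto $C$ and evaluate $B$ instead. Artsawang and Ungchittrakool [1] added an extrapolation step to the forward-backward penalty scheme of [3]:
$$(\mathbf{NFBP})\qquad y_n=J_{\lambda_nA}\big(x_n-\lambda_n\beta_nB(x_n)\big),\qquad x_{n+1}=y_n+\alpha_n(y_n-x_n).$$
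Their hypotheses are:

- **(I)** $C\cap\operatorname{int}\mathbf{Dom}(A)\ne\emptyset$;
- **(II)** $\{\lambda_n\}\in\ell^2\setminus\ell^1$, $\alpha_n\to0$ and $0<\liminf\lambda_n\beta_n\le\limsup\lambda_n\beta_n<\omega$;
- **(III)** $\sum_n\lambda_n\beta_n\big[\sup_{c\in C}F_B(c,p/\beta_n)-\sigma_C(p/\beta_n)\big]<+\infty$ for all $p\in\mathbf{Ran}(N_C)$.

Here $F_B$ is the Fitzpatrick function, with its arguments ordered as in [8]. For strongly monotone $A$, Theorem 4.3 of [1] gives norm convergence, without a rate. In the experiments of [1], extrapolation reduces the number of iterations by factors of up to about three. We ask how much can be gained, in the setting of that theorem, by this or any other modification.

Other inertial penalty schemes are studied in [9, 20]. Rates under growth conditions appear in [13] for extragradient methods, in [5] for Halpern's iteration [14], and in [7] for Nesterov-type methods in the case where $B$ is a gradient. These are upper bounds. Exact minimax values are known for smooth convex minimization [12] and for the fixed point residual [16, 19]. The residual does not measure the distance to the particular zero of $B$ that (1.1) selects. We know of no published exact value for that distance under a Fitzpatrick condition.

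We work with strongly monotone $A$ and with a quantitative form of (III), described by a growth function $\psi$ (Assumption 3.1). Our results are as follows.

1. In infinite dimension, the minimax squared error of deterministic methods after $N$ evaluations of $B$ equals the number $V_N$ defined in (3.3), for every $N$ (Theorems 4.1 and 4.2). The number of evaluations needed for accuracy $\varepsilon$ is asymptotic to
$$\frac14\int_{\varepsilon^2}^1\frac{ds}{\psi(s)}.$$
2. For $\psi(s)=\mu s^r$ with $r\ge 2$, every run of (NFBP) from the origin under (II) needs asymptotically at least twice this number on our extremal example. The factor two is sharp if $r>2$ or $A=I-u$ (Theorem 5.1).
3. For $A=I-u$, a choice with $\lambda_n\beta_n=\omega$ and $\alpha_n\to1$ makes (NFBP) exactly optimal, after a rescaling of its output (Corollary 5.2).

Several ingredients are borrowed. Operators that reveal one coordinate per evaluation, and the rotation argument, go back to Nemirovsky and Yudin [18]; see [12, 19] for exact versions. We intersect balls as in the proof of Kirszbraun's theorem [15]. Reflections with varying parameters occur in [11, 17]. For quadratic $\psi$ our step size rule is, as far as we recall, the one used in [10] for a different problem. The main new ingredients are a convex set that is almost stable under truncation (Lemma 3.3) and an extension lemma that preserves both the growth condition and the coordinate structure (Lemma 3.4).

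## 2. Notations and preliminaries

We refer to [6] for the standard facts on monotone operators. The resolvent of $A$ is $J_A=(I+A)^{-1}$. If $A$ is maximally monotone and $1$-strongly monotone, then $A$ has a unique zero and $J_{\lambda A}$ is $(1+\lambda)^{-1}$-Lipschitz. An operator $B$ is $1$-cocoercive if
$$\langle B(x)-B(y),x-y\rangle\ge\|B(x)-B(y)\|^2\quad\text{for all }x,y.$$
Equivalently, $T:=I-2B$ is nonexpansive. The Fitzpatrick function of a monotone operator $M$ is
$$F_M(x,u)=\sup_{(y,v)\in\mathbf{gra}(M)}\{\langle y,u\rangle+\langle x,v\rangle-\langle y,v\rangle\}.$$
For a nonempty closed convex set $C$, we write $d_C$, $\sigma_C$ and $N_C$ for its distance function, support function and normal cone.

A **growth function** is a $C^1$ function $\psi:[0,\infty)\to[0,\infty)$ that vanishes only at $0$, has $\sqrt\psi$ convex, and satisfies $\psi'(1)\le1/2$. The main examples are $\psi(s)=\mu s^r$ with $r\ge2$ and $0<\mu r\le1/2$. A growth function is convex and increasing, and the convexity of $\sqrt\psi$ gives
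$$\psi(\theta s)\le\theta^2\psi(s)\quad(0\le\theta\le1),\qquad 2\psi(s)\le s\psi'(s),\qquad\psi'(0)=0.\tag{2.1}$$
Its conjugate $\psi^*(t)=\sup_{s\ge0}\{ts-\psi(s)\}$, $t\ge0$, is finite, convex and nondecreasing. We have
$$\psi(d_C(w))=\max_{\eta\in\mathcal H}\big\{\langle\eta,w\rangle-\sigma_C(\eta)-\psi^*(\|\eta\|)\big\}.\tag{2.2}$$
Indeed, $\langle\eta,w\rangle-\sigma_C(\eta)\le\|\eta\|d_C(w)$ for every $\eta$. Equality in (2.2) is attained at $\eta=0$ if $w\in C$, and otherwise at the vector of length $\psi'(d_C(w))$ in the direction $w-\operatorname{proj}_Cw$.

In $\ell^2$, let $e_1,e_2,\dots$ be the standard basis and $\ell^2_+$ the nonnegative cone. Let $P_k$ be the projection onto $H_k:=\operatorname{span}\{e_1,\dots,e_k\}$, where $H_0=\{0\}$.

A **method** is a deterministic rule with complete knowledge of $A$ and $\psi$. At step $n$ it chooses a point $z_n$ as a function of $B(z_1),\dots,B(z_{n-1})$. It then receives $B(z_n)$ and returns an estimate $\hat x_n$. No other restriction is imposed, so inertial, adaptive and averaged schemes are all included.

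## 3. Technical lemmas

Fix a growth function $\psi$. We denote by $\mathcal P_\psi$ the class of pairs $(A,B)$ that satisfy the following hypotheses.

**Assumption 3.1.**

(a) $A$ is maximally monotone and $1$-strongly monotone, $B$ is $1$-cocoercive, and $C=\mathbf{zer}(B)\neq\emptyset$.

(b) There are $x^*\in C$ and $p\in N_C(x^*)$ with $-p\in A(x^*)$ and $\|p\|\le1$.

(c) For all $x\in\mathcal H$ and $c\in C$,
$$\langle B(x),\,x-B(x)-c\rangle\ge\psi\big(d_C(x-B(x))\big).\tag{3.1}$$

**Remark 3.1.** (i) By (a), $x^*$ is the only solution of (1.1). The constants $1$ are a normalization. For general moduli $\gamma,\omega$ and a bound $\|p\|\le\gamma R$, pass to $A(R\,\cdot)/(\gamma R)$ and $\omega B(R\,\cdot)/R$. This replaces $\lambda_n\beta_n$ by $\lambda_n\beta_n/\omega$. From now on $\omega=1$.

(ii) The pairs $(x-B(x),B(x))$ form the graph of a maximally monotone operator $M$, and $B=I-J_M$ is its Yosida approximation. By (2.2), condition (3.1) is equivalent to
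$$F_M(c,\eta)-\sigma_C(\eta)\le\psi^*(\|\eta\|)\qquad(c\in C,\ \eta\in\mathcal H).$$
Adding $\langle\eta,B(x)\rangle-\|B(x)\|^2\le\|\eta\|^2/4$ inside the supremum yields
$$F_B(c,\eta)-\sigma_C(\eta)\le\psi^*(\|\eta\|)+\tfrac14\|\eta\|^2.\tag{3.2}$$
In particular, for $\psi(s)=\mu s^r$, hypothesis (III) holds whenever $\lambda_n$ is a constant multiple of $1/n$ and $\lambda_n\beta_n$ is constant.

(iii) Let $g$ be convex with $1$-Lipschitz gradient, $\min g=0$ and $g\ge\psi\circ d_{\arg\min g}$. Then $B=\nabla g$ satisfies (3.1), because $q=\nabla g(x)$ obeys $\langle q,x-q-c\rangle\ge g(x)-\frac12\|q\|^2\ge g(x-q)$.

We now define the minimax values. Put $V_0=1$ and determine $s_n\in(0,V_{n-1})$, $t_n$ and $V_n$ by
$$t_n=\psi'(s_n),\qquad V_{n-1}=s_n+\frac{2\psi(s_n)}{1-t_n},\qquad V_n=s_n-\frac{2\psi(s_n)}{1+t_n}.\tag{3.3}$$

**Lemma 3.1.** *The recursion (3.3) is well defined, and the following hold.*

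(i) $0<V_n<s_n<V_{n-1}$, $0<t_n\le\frac12$, *and*
$$V_{n-1}-V_n=\frac{4\psi(s_n)}{1-t_n^2},\qquad(1+t_n)^2V_n=(1-t_n)^2V_{n-1}+4\psi^*(t_n).\tag{3.4}$$

(ii) $\dfrac{t_{n+1}}{1-t_{n+1}}\le\dfrac{t_n}{1+t_n}$.

(iii) $V_n\to0$, $t_n\to0$ *and* $\int_{V_n}^1ds/\psi(s)\sim4n$.

(iv) *If* $\psi(s)=\mu s^r$, *then* $V_n\sim(4\mu(r-1)n)^{-1/(r-1)}$. *If* $r=2$, *then* $V_n=1/(1+4\mu n)$.

*Proof.* (i) The function $s\mapsto s+2\psi(s)/(1-\psi'(s))$ is continuous and strictly increasing on $[0,1]$. It vanishes at $0$ and exceeds $s$ for $s>0$. Hence $s_n$ exists and is unique whenever $0<V_{n-1}\le1$. By (2.1), $t_n>0$ and $V_n\ge s_n/(1+t_n)>0$. The identities (3.4) follow from (3.3) and $\psi^*(t_n)=t_ns_n-\psi(s_n)$.

(ii) Let $g,\hat g$ be the values of $\sqrt\psi$ at $s_n,s_{n+1}$. Its slopes at these points are $m=t_n/(2g)$ and $\hat m=t_{n+1}/(2\hat g)$, and $\hat m\le m$. Put
$$\xi=\frac g{1+t_n},\qquad\eta=\frac{\hat g}{1-t_{n+1}}.$$
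The two expressions for $V_n$ in (3.3) give $s_n-s_{n+1}=2g\xi+2\hat g\eta$. By convexity,
$$g-\hat g\ge\hat m(s_n-s_{n+1})=2\hat mg\xi+t_{n+1}\eta.$$
Since $\hat g+t_{n+1}\eta=\eta$, this says that $\eta\le g(1-2\hat m\xi)$. Also $\xi=g(1-2m\xi)$. The function $z\mapsto z(1-2z\xi)$ increases on $[0,m]$, because $4m\xi=2t_n/(1+t_n)\le1$. Therefore
$$\frac{t_{n+1}}{1-t_{n+1}}=2\hat m\eta\le2g\hat m(1-2\hat m\xi)\le2gm(1-2m\xi)=2m\xi=\frac{t_n}{1+t_n}.$$

(iii) By (3.4), $\sum\psi(s_n)<\infty$. Hence $s_n$, $V_n$ and $t_n$ tend to $0$. Moreover,
$$\psi(V_{n-1})-\psi(V_n)\le\psi'(V_{n-1})(V_{n-1}-V_n)=o(\psi(s_n)).$$
Thus $\psi(s)/\psi(s_n)\to1$ uniformly for $s\in[V_n,V_{n-1}]$, and (3.4) gives $\int_{V_n}^{V_{n-1}}ds/\psi(s)\to4$.

(iv) The first claim follows from (iii). For $r=2$, (3.3) reads $V_{n-1}=s_n/(1-t_n)$ and $V_n=s_n/(1+t_n)$ with $t_n=2\mu s_n$. So $1/V_n-1/V_{n-1}=4\mu$. □

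**Lemma 3.2.** *Let $(A,B)\in\mathcal P_\psi$ with $x^*=0$. Let $x\in\mathcal H$, $t>0$, $h\in(0,2]$ and $v=B(x)-tp$. Then*
$$\langle v,x-B(x)\rangle\ge-\psi^*(t),\tag{3.5}$$
$$\|x-tp-hv\|^2\le\|x-tp\|^2+2h\psi^*(t).\tag{3.6}$$

*Proof.* Put $w=x-B(x)$. Since $p\in N_C(0)$ and $\|p\|\le1$, we have $\langle p,w\rangle\le d_C(w)$. By (3.1), $\langle v,w\rangle\ge\psi(d_C(w))-td_C(w)\ge-\psi^*(t)$. Since $x-tp=w+v$, the left side of (3.6) equals
$$\|x-tp\|^2-2h\langle v,w\rangle-h(2-h)\|v\|^2,$$
and (3.6) follows. □

Next we construct the extremal constraint set. Define $\bar x,\bar a,\bar b\in\ell^2_+$ by
$$\bar x_k=\sqrt{V_{k-1}-V_k},\qquad\bar a_k=\tfrac{1+t_k}2\,\bar x_k,\qquad\bar b_k=\tfrac{1-t_k}2\,\bar x_k.$$
Then $\bar x=\bar a+\bar b$, $\|\bar x\|=1$ and $d_{H_k}(\bar x)^2=V_k$. For $a,b\in\ell^2_+$ put
$$\delta_k(a,b)=1-\langle\bar x,P_ka+P_{k-1}b\rangle.$$
From (3.3) and (3.4),
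$$\delta_k(\bar a,\bar b)=s_k,\qquad\bar a_k\bar b_k=\psi(s_k).\tag{3.7}$$
Writing $\delta^+=\max\{\delta,0\}$, we set
$$\bar C=\big\{a+b:\ a,b\in\ell^2_+,\ \ \psi(\delta_k(a,b)^+)\le a_kb_k\ \text{ for all }k\ge1\big\}.$$

**Lemma 3.3.** *The set $\bar C$ is closed and convex, $\bar x\in\bar C$, and $-\bar x\in N_{\bar C}(\bar x)$. For every $c\in\bar C$ and $k\ge1$ there is $\kappa\in\mathbb R$ such that*
$$\psi\big(d_{\bar C}(P_{k-1}c+\kappa e_k)\big)\le\kappa(c_k-\kappa).\tag{3.8}$$

*Proof.* The $k$-th constraint says that the convex function $\sqrt{\psi(\delta_k(a,b)^+)}$ is at most the concave function $\sqrt{a_kb_k}$. Hence $\bar C$ is convex.

Suppose that $a^{(i)}+b^{(i)}\to c$, where each pair satisfies the constraints. Both sequences are bounded, since they are nonnegative. Along a subsequence they converge weakly. Each constraint involves finitely many coordinates, so it passes to the limit. Hence $\bar C$ is closed.

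By (3.7), $\bar x\in\bar C$. Letting $k\to\infty$ in the constraints gives $\langle\bar x,c\rangle\ge1=\|\bar x\|^2$ for every $c\in\bar C$. Thus $-\bar x\in N_{\bar C}(\bar x)$.

Now let $c=a+b$ be as in the definition of $\bar C$, and fix $k$. Put
$$\tilde c=P_ka+P_{k-1}b=P_{k-1}c+a_ke_k,\qquad\delta=\delta_k(a,b)^+\in[0,1].$$
We claim that $\tilde c+\delta\bar x\in\bar C$. This vector equals $a'+b'$, where
$$a'=P_ka+\delta\bar a,\qquad b'=P_{k-1}b+\delta\bar b.$$
For $j<k$ we have $\delta_j(a',b')\le\delta_j(a,b)$ and $a'_jb'_j\ge a_jb_j$, so the $j$-th constraint holds. For $j\ge k$, (3.7) gives
$$\delta_j(a',b')=\delta_k(a,b)-\delta(1-s_j)\le\delta s_j.$$
By (2.1) and (3.7), $\psi(\delta s_j)\le\delta^2\bar a_j\bar b_j\le a'_jb'_j$. This proves the claim.

It follows that $\psi(d_{\bar C}(\tilde c))\le\psi(\delta)\le a_kb_k$, which is (3.8) with $\kappa=a_k$. □

**Lemma 3.4.** *Let $\bar C\subseteq\ell^2$ be any nonempty closed convex set with property (3.8). There is a $1$-cocoercive operator $\bar B:\ell^2\to\ell^2$ that has zero set $\bar C$, satisfies (3.1), and maps $H_{k-1}$ into $H_k$ for every $k\ge1$.*

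*Proof.* For a triple $\zeta=(\xi,\eta,\tau)\in\ell^2\times\ell^2\times\mathbb R$, define
$$f_\zeta(w,q)=\langle w,q\rangle-\langle\xi,q\rangle-\langle w,\eta\rangle+\tau.$$
Consider the nonempty convex set
$$\Lambda=\{(c,\eta,\tau):\ c\in\bar C,\ \tau\ge\sigma_{\bar C}(\eta)+\psi^*(\|\eta\|)\}.$$
By (2.2), $f_\zeta(w,q)\ge0$ for all $\zeta\in\Lambda$ if and only if $\langle q,w-c\rangle\ge\psi(d_{\bar C}(w))$ for all $c\in\bar C$.

Call a map $B:D\to\ell^2$ *good* if the pairs $(x-B(x),B(x))$, $x\in D$, form a monotone set and satisfy these inequalities. To each such pair $(w',q')$ attach the *data triple* $\zeta'=(w',q',\langle w',q'\rangle)$. Then $f_{\zeta'}(w,q)=\langle w-w',q-q'\rangle$.

*Step 1: extension to one more point.* Let $B:D\to H_k$ be good, with $D\subseteq H_{k-1}$, and let $x\in H_{k-1}\setminus D$. Let $\Lambda'$ be the convex hull of $\Lambda$ and the data triples. We look for $q\in H_k$ with $f_\zeta(x-q,q)\ge0$ for all $\zeta\in\Lambda'$. Setting $B(x)=q$ then gives a good extension.

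The expression
$$f_\zeta(x-q,q)=\langle x-\xi+\eta,q\rangle-\|q\|^2-\langle x,\eta\rangle+\tau$$
is affine in $\zeta$. As a function of $q\in H_k$ it is concave, with compact superlevel sets. By compactness, it is enough to satisfy finitely many of the inequalities at a time. By the minimax theorem [21], applied to the simplex of their weights, it is therefore enough to show that
$$\max_{q\in H_k}f_\zeta(x-q,q)\ge0\quad\text{for each }\zeta\in\Lambda'.$$

This maximum equals $\frac14\|P_k(x-\xi+\eta)\|^2-\langle x,\eta\rangle+\tau$. Since $x\in H_{k-1}$, we have
$$\tfrac14\|P_{k-1}(x-\xi+\eta)\|^2\ge\langle x-P_{k-1}\xi,\eta\rangle.$$
So the maximum is at least
$$\tau-\langle P_{k-1}\xi,\eta\rangle+\tfrac14(\xi_k-\eta_k)^2=\Gamma(\zeta,\zeta),$$
where
$$\Gamma(\zeta,\zeta')=\tfrac12\big(\tau+\tau'-\langle P_k\xi,\eta'\rangle-\langle P_k\xi',\eta\rangle\big)+\tfrac14(\xi_k+\eta_k)(\xi'_k+\eta'_k).$$
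The function $\Gamma$ is symmetric and is affine in each argument. We check its sign in two cases.

First let $\zeta'$ be the data triple of $(w',q')$. Then $w',q'\in H_k$ and $w'_k+q'_k=0$. Hence $2\Gamma(\zeta,\zeta')=f_\zeta(w',q')$. Because $B$ is good, this is nonnegative when $\zeta\in\Lambda$ and when $\zeta$ is a data triple.

Next let $\zeta=(c,\eta,\tau)\in\Lambda$, and take $\kappa$ from (3.8). By (2.2),
$$\tau\ge\langle\eta,P_{k-1}c+\kappa e_k\rangle-\kappa(c_k-\kappa).$$
Consequently,
$$\Gamma(\zeta,\zeta)\ge\kappa\eta_k-\kappa(c_k-\kappa)+\tfrac14(c_k-\eta_k)^2=\Big(\kappa-\frac{c_k-\eta_k}2\Big)^2\ge0.$$

Since $\Lambda$ is convex, each $\zeta\in\Lambda'$ is a convex combination of a single element of $\Lambda$ and finitely many data triples. Expanding $\Gamma(\zeta,\zeta)$ and using the two cases gives $\Gamma(\zeta,\zeta)\ge0$.

*Step 2: the operator.* Start from the empty map. By Step 1 and Zorn's lemma, we obtain successively good maps $H_{k-1}\to H_k$ for $k=1,2,\dots$, each extending the previous one. Their union is $1$-cocoercive on the dense subspace $\bigcup_kH_k$. It extends by continuity to a good map $\bar B$ on $\ell^2$.

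If $x\in\bar C$, then (3.1) with $c=x$ gives $-\|\bar B(x)\|^2\ge0$. If $\bar B(x)=0$, then (3.1) gives $d_{\bar C}(x)=0$. Hence $\mathbf{zer}(\bar B)=\bar C$. □

## 4. Complexity results for the monotone inclusion problem

Lemmas 3.3 and 3.4 give the extremal example.

**Proposition 4.1.** *There is an operator $\bar B$ on $\ell^2$ such that $(I,\bar B)\in\mathcal P_\psi$, the solution of (1.1) is $\bar x$, and*
$$\bar B(H_{k-1})\subseteq H_k,\qquad d_{H_k}(\bar x)^2=V_k\qquad\text{for all }k\ge1.$$

*Proof.* Apply Lemma 3.4 to the set of Lemma 3.3. Assumption 3.1(b) holds with $x^*=\bar x$ and $p=-\bar x$. □

This pair satisfies (I) and the Fitzpatrick bound (3.2). A rotated copy of it is hard for any given method at every step.

**Theorem 4.1.** *Let $\mathcal H$ be infinite-dimensional. For every method there is an operator $B$ such that $(I,B)\in\mathcal P_\psi$ and*
$$\|\hat x_n-x^*\|^2\ge V_n\qquad\text{for all }n\ge1.$$

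*Proof.* Run the method with $A=I$, and construct orthonormal vectors $u_1,u_2,\dots$ along the way. When the method asks for the value at $z_n$, choose a unit vector $u_n$ orthogonal to
$$u_1,\dots,u_{n-1},\qquad z_1,\dots,z_n,\qquad\hat x_1,\dots,\hat x_{n-1}.$$
Give the answer
$$q_n=\sum_{k\le n}\Big\langle\bar B\Big(\sum_{j<n}\langle z_n,u_j\rangle e_j\Big),e_k\Big\rangle u_k.$$

Let $U:\ell^2\to\mathcal H$ be the linear isometry with $Ue_k=u_k$, and put $B=U\bar BU^*$. By construction, $U^*z_n\in H_{n-1}$ and $U^*\hat x_n\in H_n$. Hence $B(z_n)=q_n$, so the run we have described is the run of the method on $(I,B)$.

The operator $B$ is $1$-cocoercive, with zero set $C=\{x:U^*x\in\bar C\}$. Since $d_C(x)=d_{\bar C}(U^*x)$, it inherits (3.1) from $\bar B$. Assumption 3.1(b) holds with $x^*=U\bar x$ and $p=-U\bar x$. Finally,
$$\|\hat x_n-x^*\|^2\ge\|U^*\hat x_n-\bar x\|^2\ge d_{H_n}(\bar x)^2=V_n.\qquad\square$$

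The matching method is a Peaceman–Rachford iteration with the step sizes $t_n$ from (3.3).

**Algorithm 4.1.** Let $z_1$ be the zero of $A$. For $n\ge1$, compute
$$w_n=z_n-2B(z_n),\qquad\hat x_n=J_{t_nA}(w_n),\qquad z_{n+1}=\hat x_n+\frac{t_{n+1}}{t_n}(\hat x_n-w_n).$$

**Theorem 4.2.** *In any real Hilbert space and for every $(A,B)\in\mathcal P_\psi$, Algorithm 4.1 satisfies*
$$\|\hat x_n-x^*\|^2\le V_n\qquad\text{for all }n\ge1.$$

*Proof.* After a translation, $x^*=0$. We prove by induction that
$$\|z_n-t_np\|^2\le(1-t_n)^2V_{n-1}.\tag{4.1}$$
Since $0\in A(z_1)$ and $-p\in A(0)$, strong monotonicity gives $\langle p,z_1\rangle\ge\|z_1\|^2$. In particular $\|z_1\|\le1$. As $t_1\le\frac12$,
$$\|z_1-t_1p\|^2\le(1-2t_1)\|z_1\|^2+t_1^2\le(1-t_1)^2.$$

Assume (4.1). By (3.6) with $h=2$, followed by (3.4),
$$\|w_n+t_np\|^2\le(1-t_n)^2V_{n-1}+4\psi^*(t_n)=(1+t_n)^2V_n.$$
Let $a=(w_n-\hat x_n)/t_n\in A(\hat x_n)$ and $b=a+p-\hat x_n$. Strong monotonicity gives $\langle b,\hat x_n\rangle\ge0$. Since $w_n+t_np=(1+t_n)\hat x_n+t_nb$, we obtain
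$$\|\hat x_n\|^2+\Big(\frac{t_n}{1+t_n}\Big)^2\|b\|^2\le V_n.\tag{4.2}$$
This contains the asserted bound.

On the other hand, $z_{n+1}-t_{n+1}p=(1-t_{n+1})\hat x_n-t_{n+1}b$. Using $\langle b,\hat x_n\rangle\ge0$ again,
$$\|z_{n+1}-t_{n+1}p\|^2\le(1-t_{n+1})^2\Big[\|\hat x_n\|^2+\Big(\frac{t_{n+1}}{1-t_{n+1}}\Big)^2\|b\|^2\Big].$$
By Lemma 3.1(ii) and (4.2), the bracket is at most $V_n$. This completes the induction. □

**Corollary 4.1.** *If $\mathcal H$ is infinite-dimensional, then for every $N\ge1$,*
$$\min_{\text{methods}}\ \max_{(A,B)\in\mathcal P_\psi}\|\hat x_N-x^*\|^2=V_N.$$
*The value is the same if $A$ is required to be $I$. The least number $N(\varepsilon)$ of evaluations that guarantees $\|\hat x_N-x^*\|\le\varepsilon$ satisfies*
$$N(\varepsilon)\sim\frac14\int_{\varepsilon^2}^1\frac{ds}{\psi(s)}\qquad(\varepsilon\downarrow0).$$

*Proof.* Combine Theorems 4.1 and 4.2 with Lemma 3.1(iii). □

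Thus, in this class, an arbitrary strongly monotone operator $A$, even a multivalued one, is no harder than the identity.

## 5. Applications to the forward-backward penalty scheme

Until Corollary 5.2, we take $\psi(s)=\mu s^r$ with $r\ge2$ and $0<\mu r\le\frac12$. Put
$$\nu=\frac1{r-1},\qquad K(h)=\big(2h\mu(r-1)\big)^{-\nu}.$$
Lemma 3.1(iv) says that $V_n\sim K(2)n^{-\nu}$. The next theorem describes the worst case of (NFBP) in terms of its effective step $(1+\alpha_n)\lambda_n\beta_n$.

**Theorem 5.1.** *Let $0<h<2$.*

(i) *Apply (NFBP) to the pair $(I,\bar B)$ of Proposition 4.1, starting at $x_1=0$. If $\lambda_n,\beta_n>0$, $\alpha_n\ge0$, $\alpha_n\lambda_n\to0$ and $\limsup(1+\alpha_n)\lambda_n\beta_n\le h$, then*
$$\liminf_{n\to\infty}n^\nu\|x_n-\bar x\|^2\ge K(h).$$

(ii) *Let $(A,B)\in\mathcal P_\psi$. Suppose that $r>2$, or that $A=I-u$ for some $u\in\mathcal H$. With $\alpha_n=0$, $\lambda_n=(1+\nu)/(2n)$, $\beta_n=h/\lambda_n$ and any $x_1$,*
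$$\limsup_{n\to\infty}n^\nu\|x_n-x^*\|^2\le K(h).$$

*Proof.* (i) Put $T=I-2\bar B$ and $\theta_n=(1+\alpha_n)\lambda_n\beta_n/2$. The scheme reads
$$(1+\lambda_n)x_{n+1}=(1-\theta_n-\alpha_n\lambda_n)x_n+\theta_nT(x_n).\tag{5.1}$$
In particular, $x_n\in H_{n-1}$. Fix $h/2<\theta<\theta'<1$, and choose $n_0$ such that $\theta_n\le\theta$ and $\alpha_n\lambda_n\le1-\theta$ for $n\ge n_0$.

Write $D_n(j)=d_{H_j}(x_n)$. Since $T$ is nonexpansive and maps $H_{j-1}$ into $H_j$, we have $d_{H_j}(T(x))\le d_{H_{j-1}}(x)$. Also $D_n(j)\le D_n(j-1)$. Hence (5.1) gives, for $n\ge n_0$ and $j\ge1$,
$$D_{n+1}(j)\le(1-\theta)D_n(j)+\theta D_n(j-1),\qquad D_{n+1}(0)\le D_n(0)+\|T(0)\|.\tag{5.2}$$

Choose $s>1$ so close to $1$ that $m:=1-\theta+\theta s$ satisfies $ms^{-\theta'}<1$. This is possible because $\theta<\theta'$. For a sufficiently large constant $L$, the inequality
$$D_n(j)\le Lm^ns^{-j}$$
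holds for $j=0$ and all $n\ge n_0$, since $D_n(0)$ grows at most linearly. It also holds for $n=n_0$ and all $j$, since $x_{n_0}\in H_{n_0-1}$. By (5.2) and induction on $n$, it holds for all $n\ge n_0$ and $j\ge0$.

Taking $j=\lceil\theta'n\rceil$, we get
$$\|x_n-\bar x\|\ge d_{H_j}(\bar x)-D_n(j)\ge\sqrt{V_j}-L(ms^{-\theta'})^n.$$
Here $V_j\sim K(2\theta')n^{-\nu}$, while the last term decays geometrically. Letting $\theta'\downarrow h/2$ proves (i).

(ii) Translate so that $x^*=0$. Put $t=\lambda_n/h$ and $v=B(x_n)-tp$. The supremum defining $\psi^*(t)$ is attained at $K(h)n^{-\nu}$, and therefore
$$2h\psi^*(t)=K(h)n^{-1-\nu}.\tag{5.3}$$

Suppose first that $r>2$. Since $J_{\lambda_nA}(-\lambda_np)=0$, we have $(1+\lambda_n)\|x_{n+1}\|\le\|x_n-hv\|$. By (3.5),
$$\langle v,x_n\rangle\ge-\psi^*(t)+\|v\|^2-t\|v\|.$$
Consequently,
$$\begin{aligned}(1+\lambda_n)^2\|x_{n+1}\|^2&\le\|x_n\|^2+2h\psi^*(t)+2ht\|v\|-h(2-h)\|v\|^2\\&\le\|x_n\|^2+2h\psi^*(t)+\frac{\lambda_n^2}{h(2-h)}.\end{aligned}$$
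As $\nu<1$, (5.3) shows that $E_n:=\|x_n\|^2$ satisfies
$$(1+\lambda_n)^2E_{n+1}\le E_n+(K(h)+o(1))\,n^{-1-\nu}.\tag{5.4}$$

Suppose next that $r=2$ and $A=I-u$. Then $p=u$, $\lambda_n=1/n$, and
$$(1+\lambda_n)\Big(x_{n+1}-\frac p{h(n+1)}\Big)=x_n-tp-hv.$$
By (3.6) and (5.3), the sequence $E_n:=\|x_n-p/(hn)\|^2$ satisfies (5.4).

In both cases, Bernoulli's inequality gives $(1+1/n)^{1+\nu}\le(1+\lambda_n)^2$. Hence
$$(n+1)^{1+\nu}E_{n+1}\le n^{1+\nu}E_n+K(h)+o(1).$$
Summation yields $\limsup n^\nu E_n\le K(h)$. In the second case the shift $p/(hn)$ is $o(n^{-1/2})$, so it does not affect the limit. □

Hypothesis (II) implies the assumptions of Theorem 5.1(i) with $h=1$. Since $(K(1)/K(2))^{r-1}=2$, we obtain the following consequence.

**Corollary 5.1.** *On the pair $(I,\bar B)$, every run of (NFBP) from $x_1=0$ whose parameters satisfy (II) needs at least $(2-o(1))N(\varepsilon)$ iterations to reach accuracy $\varepsilon$. The constant $2$ cannot be increased, by Theorem 5.1(ii) with $h\uparrow1$.*

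For best approximation problems, an extrapolation that does not vanish recovers this factor. Here $\psi$ is again an arbitrary growth function.

**Corollary 5.2.** *Let $(I-u,B)\in\mathcal P_\psi$, so that $x^*=\operatorname{proj}_Cu$. Run (NFBP) from $x_1=u$ with*
$$\alpha_n=\frac{1-t_{n+1}}{1+t_n},\qquad\lambda_n=\frac{1-\alpha_n}{2\alpha_n},\qquad\beta_n=\frac1{\lambda_n}.$$
*Then $\alpha_n\to1$, and the estimate $\hat x_n=u+(x_{n+1}-u)/(1-t_{n+1})$ attains the optimal bound $\|\hat x_n-x^*\|^2\le V_n$ for every $n$.*

*Proof.* With these parameters, (NFBP) becomes
$$x_{n+1}-u=\alpha_n\big(x_n-2B(x_n)-u\big).$$
For $A=I-u$, Algorithm 4.1 gives $\hat x_n-u=(w_n-u)/(1+t_n)$ and $z_{n+1}-u=(1-t_{n+1})(\hat x_n-u)$. Thus $x_n=z_n$ for all $n$, and Theorem 4.2 applies. Finally, $\alpha_n\to1$ because $t_n\to0$. □

**Remark 5.1.** For $\psi(s)=\mu s^r$, the optimal order does not change if (3.1) is weakened to the bound (3.2) on $F_B$. The lower bound persists because the class becomes larger. For the upper bound, take $x^*=0$, $\alpha_n=0$, $\lambda_n=1/n$ and $\beta_n=n/2$. Using $\|B(x_n)\|^2\le\langle B(x_n),x_n\rangle$, we get
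$$(1+\lambda_n)^2\|x_{n+1}\|^2\le\|x_n-\tfrac12B(x_n)+\lambda_np\|^2\le\|x_n\|^2+\tfrac12F_B(0,4\lambda_np)+2\lambda_n^2.$$
By (3.2), $(n+1)^2\|x_{n+1}\|^2\le n^2\|x_n\|^2+O(n^{1-\nu})$. Hence $\|x_n\|^2=O(n^{-\nu})$. We do not determine the best constant for this larger class.

## 6. A worked example

Take $\psi(s)=s^2/4$. Then $V_n=1/(n+1)$ and $t_n=1/(2n+1)$. A deterministic method therefore needs $10^6-1$ evaluations to guarantee accuracy $10^{-3}$, and this number suffices.

Table 1 compares parameter choices for (NFBP) on the pair $(I,\bar B)$, starting at $0$. Its entries follow from Proposition 4.1, Theorem 5.1 and Corollary 5.2; no computation was run.

| Parameters | Squared error |
|---|---|
| $\lambda_n=1/n$, $\beta_n=hn$, $\alpha_n=0$, with $0<h<2$ | $(2/h+o(1))/n$ |
| the same $\lambda_n,\beta_n$, with any $0\le\alpha_n\to0$ | at least $(2/h-o(1))/n$ |
| any choice satisfying (II) | at least $(2-o(1))/n$ |
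| $\lambda_n=\frac1{2n+1}$, $\beta_n=2n+1$, $\alpha_n=\frac{2n+1}{2n+3}$, output $\frac{2n+3}{2n+2}x_{n+1}$ | exactly $1/(n+1)$ |

Table 1. Squared distance to the solution for $\psi(s)=s^2/4$.

The second row includes all the sequences $\alpha_n$ tested in [1]. None of them improves the asymptotic constant on this example. This does not conflict with the experiments of [1], which concern different problems and a stopping rule based on step length.

## 7. Conclusions

Under Assumption 3.1 and in infinite dimension, we have found the exact minimax error of deterministic methods for (1.1), together with an extremal operator and an optimal algorithm. For power growth with $r>2$, or with $r=2$ and $A=I-u$, the parameter range (II) of [1] loses exactly a factor of two in the asymptotic number of evaluations. No inertial term or other deterministic modification can gain more in the worst case.

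Our lower bounds are not claimed for randomized methods, for spaces of fixed finite dimension, or for the subclass in which $B$ is a gradient, where momentum is known to help [7].
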